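# The Price of Invariance in Data-Dependent Sparse Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse representations computed by ℓ₁ minimization depend on how the data are scaled and, once columns are normalized, on the feature coordinates. Data-dependent penalties are meant to remove this dependence while keeping the guarantees of the ℓ₁ norm. We show that no efficient method can do both. Under the strongish planted clique hypothesis, there are dictionaries on which ℓ₁ minimization recovers every $K$-sparse vector from a nearly optimal number of measurements, yet no polynomial-time invariant estimator recovers every $(\log K)^7$-sparse vector. We then identify two settings where the loss is much smaller. For restricted isometries it is at most a square root, even after an adversarial perturbation of bounded rank. For Gaussian dictionaries with an independent low-rank component, one convex penalty withstands feature transformations, column scalings and translations together at the usual compressive sensing rate. This also reduces the best known sample size for sparse regression with a bounded number of latent confounders from quadratic to linear in the sparsity.

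## 1 INTRODUCTION

Sparse estimation seeks a vector $z$ with few nonzero entries such that $y=Xz$, for a given dictionary $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. In sparse subspace clustering (SSC), $y$ is a data point and $X$ holds the remaining points (Elhamifar and Vidal, 2013). The standard tool is

$$\min_z\ \|z\|_w\quad\text{s.t. } y=Xz,\qquad \|z\|_w\triangleq\sum_j w_j|z_j|, \tag{1}$$

with positive weights $w$. Program (1) uniquely recovers every $K$-sparse vector if and only if

$$\|v_T\|_w<\tfrac12\|v\|_w\quad\text{for all } v\in\ker X\setminus\{0\},\ |T|\le K \tag{2}$$

(Foucart and Rauhut, 2013, Theorem 4.5). We use the following terms.

**Definition 1** *A matrix $\Phi$ is $K$-good if it satisfies (2) with unit weights. It is $K$-isometric if $\frac12\|v\|_2\le\|\Phi v\|_2\le\frac32\|v\|_2$ for all $2K$-sparse $v$. An estimator $\mathcal D$ is invariant if $S\,\mathcal D(WXS,Wy)$ has the same law as $\mathcal D(X,y)$ for every invertible $W$ and every invertible diagonal $S$.*

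Building on Wipf (2011), Xin et al. (2017) propose a data-dependent penalty for SSC and establish two properties. Their iterations, started from the ℓ₁ solution, never lose a subspace optimal representation. Also, the supports of the minimizers of their penalty are unchanged by $W$ and $S$. They argue informally that an additive low-rank term $L$, such as affine translations produce, should be nearly harmless as well. The resulting model is

$$X=W(\Phi S+L),\qquad \operatorname{rank}L\le r. \tag{3}$$

However, the first property belongs to an algorithm whose starting point is not invariant, and the second to an objective that is not known to be efficiently minimizable. *Can one efficient estimator be both invariant and comparable to ℓ₁ minimization?* Section 2 constructs two penalties, and Section 3 gives our answers:

- In general it cannot, and the loss is exponential: from $K$ to below $(\log K)^7$ (Theorem 1). This is our main result.
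- If $\Phi$ is $K$-isometric, sparsity of order $\sqrt{K/(r+1)}$ survives every choice of $W$, $S$ and $L$ that keeps all sets of $K$ columns independent (Theorem 2).
- If $\Phi$ is Gaussian and independent of $S$ and $L$, then $O((k+r+\min\{k,r\}^2)\log n)$ rows suffice for sparsity $k$, whatever $W$ is (Theorem 3).

Known hardness results for sparse regression do not promise that a rescaled ℓ₁ program solves the instance (Natarajan, 1995; Foster et al., 2015; Gupte et al., 2024; Lin et al., 2026). Other results concern certifying a dictionary rather than decoding with it (Tillmann and Pfetsch, 2014; Koiran and Zouzias, 2014; Wang et al., 2016). On the positive side, Chandrasekaran et al. (2025) handle arbitrary dictionaries when the support is random. Here all supports must be recovered.

The closest work is that of Kelner et al. (2024). They compute a useful column scaling whenever one with a restricted eigenvalue property exists, at a quadratic cost in the sparsity, and give low-degree evidence that this cost can be necessary. Theorem 1 shows that under (2), the exact condition for ℓ₁ recovery, no polynomial cost is enough. Theorem 3 removes the quadratic cost from their latent variable model when $r\le\sqrt k$.

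## 2 INVARIANT DATA-DEPENDENT PENALTIES

**Self-Expressive Weights:** We first require that representing a point by the others cost much more than the point itself:

$$\min\Big\{\sum_{i\ne j}w_i|z_i| : x_j=\sum_{i\ne j}z_ix_i\Big\}\ \ge\ 2k\,w_j\quad\text{for all } j. \tag{4}$$

By duality, (4) holds exactly when there are vectors $\xi_j$ with $\xi_j^\top x_j\ge 2kw_j$ and $|\xi_j^\top x_i|\le w_i$ for $i\neq j$. A single linear program, with $w\ge\mathbf 1$, therefore finds such weights if they exist. This is the verifiable condition of Juditsky and Nemirovski (2011), with the scaling treated as an unknown.

Condition (4) is equivalent to $(2k+1)w_j|v_j|\le\|v\|_w$ on $\ker X$, so it implies (2) at sparsity $k$. Its feasibility does not depend on $W$ or $S$.

**Whitened Weights:** To reach larger sparsity levels, set $K=\lfloor cd/\log n\rfloor$ for a small constant $c$, and proceed as follows.

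1. Find a positive diagonal $\Gamma$ with $\Gamma_{jj}\,x_j^\top(X\Gamma X^\top)^{-1}x_j\le 2d/n$ for every $j$. Multiply $X$ and $y$ on the left by $(X\Gamma X^\top)^{-1/2}$.
2. Set $w_j=2\|x_j\|_2$, and define $R_w(v)\triangleq\|Xv\|_2+\|v\|_w/\sqrt K$.
3. While some $j$ has $8\min\{R_w(v):v_j=1\}<w_j$, halve $w_j$.

Step 1 is an approximate version of the transform of Forster (2002). When every $d$ columns are independent, these leverage scores can be brought within any $\varepsilon$ of $d/n$ in time polynomial in $n$ and $\log(1/\varepsilon)$ (Dadush and Ramachandran, 2024, Theorem 2.4). Step 3 is a variant of the scaling procedure of Kelner et al. (2024). Our contribution to it is the observation that all but $2r$ of the final weights are correct up to a constant factor.

## 3 ANALYSIS OF INVARIANT ESTIMATORS

**The General Price of Invariance:** An invariant estimator cannot be expected to match ℓ₁ minimization signal by signal, since a suitable scaling favors any chosen independent support. We ask for far less: success on very sparse signals, and only for dictionaries on which ℓ₁ minimization recovers *all* $K$-sparse signals.

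We use the *strongish planted clique hypothesis* of Manurangsi et al. (2021). It states that, for some $\delta\in(0,1/2)$, no algorithm running in time $N^{o(\log N)}$ distinguishes $G(N,1/2)$ from the same graph with a planted clique of size $\lceil N^\delta\rceil$, with both error probabilities at most $1/3$.

**Theorem 1** *Under this hypothesis, no randomized polynomial-time algorithm solves the following problem with probability $2/3$ for all sufficiently large $K$. The input is $K$, an integer matrix $X$ and a vector $y=Xz$, and the goal is to output $z$. It is promised that:*

1. *$X=W\Phi S$, with $W$ and $S$ as in Definition 1, where $\Phi$ is $K$-good and has unit-norm columns;*
2. *$X$ has at most $K(\log K)^7$ rows;*
3. *$\|z\|_0\le(\log K)^7$.*

*In particular, no polynomial-time invariant estimator recovers all $(\log K)^7$-sparse vectors on all $K$-good dictionaries.*

The theorem covers every penalty, convex or not, and every initialization. Goodness depends only on the kernel, so invariance to $S$ alone already causes the loss. A $K$-good matrix with a nontrivial kernel needs at least $2K$ rows, so ℓ₁ minimization is nearly optimal on these dictionaries.

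The proof has two further consequences. First, it gives a hard instance of subspace clustering with outliers. A subspace of dimension below $(\log K)^7$ is hidden among outliers that each need at least $K$ other points to be represented. Normalized ℓ₁-SSC is subspace optimal at every inlier in suitable feature coordinates, but no efficient algorithm finds the subspace in the given ones. Second, no efficient test can tell a $K$-good matrix from one with $(\log K)^7$ dependent columns.

The reduction places one column on each edge of a graph, so that a clique becomes a unique short linear dependency. The main task is to establish the promise *with the clique present*. We do so by proving that every other small subgraph is sparse.

**Restricted Isometries:** A stronger assumption on $\Phi$ prevents this collapse, even if $L$ is chosen after seeing $\Phi$. Some independence condition is needed, because $L$ could otherwise erase a column.

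**Theorem 2** *Let $X$ have the form (3), with $\Phi$ $K$-isometric and every $K$ columns of $X$ linearly independent. If $K\ge1024(2k+1)^2(r+1)$, then (4) is feasible. Hence two linear programs recover every $k$-sparse vector.*

**Independent Low-Rank Components:** Finally, the three invariances sought by Xin et al. (2017) cost only a constant factor when the low-rank term is independent of $\Phi$ and $r\le\sqrt k$. Below, $C$ is a sufficiently large absolute constant.

**Theorem 3** *Let $X$ have the form (3), where $\Phi$ has independent $\mathcal N(0,1/d)$ entries and is independent of $(S,L)$. Suppose that*

$$d\ge C\big(k+r+\min\{k,r\}^2\big)\log n.$$

*Each of the following holds with probability $1-O(1/n)$.*

1. *If $n\ge Cd$, then for every invertible $W$, program (1) with the whitened weights recovers every $k$-sparse vector.*
2. *Let $W=I$ and omit Step 1. Let $y=Xz+\xi$, with $z$ $k$-sparse and independent noise $\xi\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Set $\lambda=C\sigma\sqrt{\log n}$, let $\hat z$ minimize $\frac12\|y-X\hat z\|_2^2+\lambda\|\hat z\|_w$, and put $v=\hat z-z$. Then*

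$$\|Xv\|_2^2+\|Sv\|_2^2+\|Lv\|_2^2=O\big(\sigma^2[r+(k+\min\{k,r\}^2)\log n]\big).$$

*In both cases Step 3 makes $O(n\log(2+\|LS^{-1}\|))$ halvings.*

In the latent variable model, $L=FA^\top$, where $F\in\mathbb R^{d\times r}$ has independent $\mathcal N(0,1/d)$ entries. With high probability $\|Lv\|_2\ge\frac12\|A^\top v\|_2$ for all $v$, so part 2 also bounds the population prediction error $\|Sv\|_2^2+\|A^\top v\|_2^2$. Kelner et al. (2024) require order $(k^2+r)\log n$ samples for this model. Their hard negative-spike covariances belong to it with $r=k$, so under their low-degree conjecture the quadratic term cannot be dropped.

## 4 CONCLUSION

Invariance of a penalty does not give an efficient invariant algorithm. Assuming hardness of planted clique, such an algorithm can keep only a polylogarithmic part of the ℓ₁ guarantee. It can keep a square root for restricted isometries, and a constant fraction for Gaussian dictionaries with a few independent confounders. Our hard instances have quasi-polynomially many columns in $d$. It remains open to obtain polynomially many, to base Theorem 1 on a worst-case assumption, and to decide whether Theorem 2 is tight.

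# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

Logarithms are to base two. We use two standard facts.

First, take a $p\times q$ matrix with independent centered subgaussian entries of variance one, and divide it by $\sqrt p$. If $p\ge Cs\log q$, it preserves the norms of all $2s$-sparse vectors to within ten percent, with probability at least $1-2e^{-cp}$. The constants depend only on the subgaussian parameter (Foucart and Rauhut, 2013, Theorem 9.2).

Second, if $\Phi$ is $s$-isometric and $|B|\le s$, then for every $v$,

$$\|v\|_2\le2\|\Phi v\|_2+\frac{4\|v_{B^c}\|_1}{\sqrt s},\qquad \|\Phi v\|_2\le\frac32\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt s}\Big). \tag{5}$$

To see this, split $B^c$ into blocks $T_1,T_2,\dots$ of size $s$, in decreasing order of $|v_j|$. Then $\sum_{i\ge2}\|v_{T_i}\|_2\le\|v_{B^c}\|_1/\sqrt s$. Now apply the isometry bounds to $v_{B\cup T_1}$ and to each remaining block.

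## B PROOF OF THEOREM 1

**Parameters:** Let $G$ be a graph on $[N]$, and let $\kappa=\lceil N^\delta\rceil$. Implied constants may depend on $\delta$, and $N$ is large. Set

$$t=\lceil(\log N)^{9/10}\rceil,\quad \tau=\lfloor\delta t/4\rfloor,\quad q=\lceil4/\delta\rceil,\quad \beta=\frac{\tau-1}{8q},$$

$$K=\lfloor2^{\beta/2}/3\rfloor,\quad \Delta=\lceil t\log N/\beta\rceil,\quad s=10^7\Delta,\quad h=\lceil Cst\log N\rceil.$$

Also set $U=2K+h+2$ and $k=\binom{h+2}2-1$. Then $\log K=\Theta(t)$, $\Delta=\Theta(\log N)$ and $h=\Theta(t\log^2N)$. It follows that

$$k=O(t^{58/9})=o((\log K)^7),\qquad U\le3K\le2^{\beta/2},\qquad tU\le N^{\delta/4}.$$

**The Product Graph:** We use a randomized graph product (Berman and Schnitger, 1992; Manurangsi et al., 2021). Draw $M=\lceil2(h+2)(N/\kappa)^t\rceil\le N^t$ independent uniform tuples from $[N]^t$. Join two of them if each entry of one is equal or adjacent in $G$ to each entry of the other.

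Suppose that $G$ has a planted clique $Q$. Call a tuple *pure* if all its entries lie in $Q$, and *impure* otherwise. By Chebyshev's inequality, there are at least $h+2$ pure tuples with probability $1-o(1)$. Let $\mathcal C$ consist of the first $h+2$. They are pairwise joined.

**Lemma 1** *With probability $1-o(1)$, for every set $A$ of at most $2K$ impure tuples, at most $\Delta|A|$ edges lie within $A\cup\mathcal C$ and meet $A$.*

*Proof.* We first establish two properties of the tuples.

(a) *Any $m\le U$ tuples contain at least $\tau m$ distinct vertices.* Otherwise, when their entries are read in order, at least $m(t-\tau)$ entries repeat an earlier one. Each repetition has conditional probability at most $tU/N\le N^{-1+\delta/4}$. A union bound over tuples and positions gives failure probability at most

$$\big(M\,2^tN^{-(1-\delta/4)^2t}\big)^m\le\big(3(h+2)2^tN^{-\delta t/2}\big)^m.$$

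These bounds sum to $o(1)$.

(b) *Any $m\le2K$ impure tuples contain at least $m/q$ distinct vertices outside $Q$.* Otherwise there is a set $Z$ disjoint from $Q$, of size $1\le \ell\le U$, such that at least $q\ell$ tuples lie in $(Q\cup Z)^t\setminus Q^t$. For fixed $Z$, the expected number of such tuples is at most

$$3(h+2)\big[(1+\ell/\kappa)^t-1\big]\le6(h+2)tU/\kappa\le N^{-\delta/2}.$$

The failure probability is therefore at most $\sum_{\ell\ge1}N^\ell N^{-\delta q\ell/2}=o(1)$.

Now condition on $Q$ and on tuples satisfying (a) and (b). The adjacencies in $G$ with an endpoint outside $Q$ are still independent fair coins. Fix $A$ of size $m\ge1$, and a set $\mathcal F$ of $\Delta m$ pairs within $A\cup\mathcal C$, each meeting $A$.

By (a) and Hall's theorem, we can choose a set $R_b$ of $\tau$ vertices from each tuple $b\in A\cup\mathcal C$, with these sets pairwise disjoint. By (b) and Hall's theorem, we can choose a vertex $\rho_a\notin Q$ from each $a\in A$, using no vertex more than $q$ times.

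Order each pair in $\mathcal F$ as $(a,b)$ with $a\in A$. If the pair is an edge, then $\rho_a$ is adjacent to all of $R_b\setminus\{\rho_a\}$, which fixes at least $\tau-1$ coins. Each coin arises from at most $2q$ pairs: one of its two endpoints is $\rho_a$, and the other determines $b$. Hence all pairs in $\mathcal F$ are edges with probability at most

$$2^{-\Delta m(\tau-1)/(2q)}=2^{-4\beta\Delta m}.$$

There are at most $N^{tm}U^{2\Delta m}\le2^{2\beta\Delta m}$ choices of $(A,\mathcal F)$. Summing over $m$ proves the lemma. ∎

**The Dictionary:** Put $s'=10^8\Delta hU$ and $d=\lceil Cs'\log(hM)\rceil=O(kK)$. Draw matrices $[g_1,\dots,g_M]\in\mathbb R^{h\times M}$ and $\Psi\in\mathbb R^{d\times hM}$ with independent entries uniform on $\{-N,\dots,N\}$. For the analysis, normalize each by a scalar. This only multiplies the final dictionary by a constant.

With probability $1-o(1)$, these matrices are $s$-isometric and $s'$-isometric respectively. Moreover, any $h$ of the vectors $g_a$, $a\in\mathcal C$, are independent: by the Schwartz–Zippel lemma, this fails with probability $O(h^3/N)$.

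Define a matrix $H$ with one block of $h$ rows per tuple and one column per edge. The column of an edge $a<b$ has $g_b$ in block $a$, $-g_a$ in block $b$, and zeros elsewhere. With the conventions $v_{ba}=-v_{ab}$, and $v_{ab}=0$ for non-edges,

$$(Hv)_a=\sum_bv_{ab}\,g_b .$$

This is the hyperconnectivity matrix of Kalai (1985). We analyze its kernel as a real Tanner code, in the spirit of Guruswami et al. (2008).

Let $X^{(m)}$ consist of the columns of $\Psi H$ for edges among the first $m$ tuples. Write $\bar X=X^{(m)}$ when $m$ is the index of the last member of $\mathcal C$. Call the edges inside $\mathcal C$ *core* edges. Every other edge of $\bar X$ has an impure endpoint.

**Lemma 2** *The $k+1$ core columns satisfy exactly one linear relation up to scale, and all its coefficients are nonzero.*

*Proof.* The matrix $\Psi$ is injective on vectors supported in the blocks of $\mathcal C$, so it suffices to treat $H$. A relation is a skew-symmetric matrix indexed by $\mathcal C$ whose rows lie in $\mathcal N=\{\alpha:\sum_{b\in\mathcal C}\alpha_bg_b=0\}$. Its columns then lie in $\mathcal N$ too. The space $\mathcal N$ has dimension two. If $\alpha,\alpha'$ is a basis, the relations are exactly the multiples of $\alpha\alpha'^\top-\alpha'\alpha^\top$.

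If the $(a,b)$ entry vanished for some $a\ne b$, a nonzero element of $\mathcal N$ would vanish at both $a$ and $b$. The other $h$ vectors would then be dependent, a contradiction. ∎

**Lemma 3** *Let $v\in\ker\bar X$, and let $v'$ be its restriction to the non-core edges. Every set $T$ of at most $K$ non-core edges satisfies $\|v_T\|_1\le\|v'\|_1/100$.*

*Proof.* Let $u=Hv$, so that $\Psi u=0$. Only non-core edges contribute to blocks outside $\mathcal C$, and each column of $H$ has ℓ₁ norm at most $3\sqrt h$. Apply (5) to $\Psi$, with $B$ the coordinates in the blocks of $\mathcal C$, to obtain

$$\|u\|_2\le12\sqrt{h/s'}\,\|v'\|_1.$$

Let $A$ be the set of impure endpoints of $T$. Apply Lemma 1 to the impure endpoints of each subset of $T$. Hall's theorem then assigns each edge of $T$ to an endpoint in $A$, with at most $\Delta$ edges per endpoint.

For each $a\in A$, (5) applied to $[g_1,\dots,g_M]$ gives $\|v_{a\cdot}\|_2\le2\|u_a\|_2+4\|v_{a\cdot}\|_1/\sqrt s$. Since $|A|\le U$ and $\sum_{a\in A}\|v_{a\cdot}\|_1\le2\|v'\|_1$,

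$$\|v_T\|_1\le\sqrt\Delta\sum_{a\in A}\|v_{a\cdot}\|_2\le\Big(24\sqrt{\Delta hU/s'}+8\sqrt{\Delta/s}\Big)\|v'\|_1\le\frac{\|v'\|_1}{100}.\qquad∎$$

**Verifying the Promise:** Remove one core column from $\bar X$. Call it $y$, and call the remaining matrix $X$. By Lemma 2, $y=Xz$ with $z$ supported on exactly the other $k$ core columns, and those columns are independent. Hence there is a finite $D$ with $\|v_{\rm core}\|_1\le D\|v'\|_1$ on $\ker X$. In particular, $v'\neq0$ for every nonzero kernel vector.

Let $\Pi$ be the orthogonal projector onto the span of the core columns. All columns of $X$ have norm at most $4$. Consider a non-core edge $e$ with impure endpoint $a$. Subtracting any combination of core columns from column $e$ of $H$ leaves an $s'$-sparse vector whose block $a$ has norm at least $1/2$. Thus $\|(I-\Pi)x_e\|_2\ge1/4$.

For $0<\eta<1$, put $V=I-(1-\eta)\Pi$ and $w_e=\|Vx_e\|_2$. Then $w_e\in[1/4,4]$ on non-core edges, and $0<w_e\le4\eta$ on core edges. Choose $\eta$ so that $\eta D\le1/100$. By Lemma 3, for any nonzero $v\in\ker X$ and any $|T|\le K$,

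$$\|v_T\|_w\le\big(4\eta D+\tfrac4{100}\big)\|v'\|_1<\tfrac18\|v'\|_1\le\tfrac12\|v\|_w .$$

Therefore $\Phi=VX\operatorname{diag}(w)^{-1}$ is $K$-good and has unit-norm columns. The other two promises follow from $d=O(kK)$ and $k=o((\log K)^7)$.

**The Reduction:** Suppose the algorithm exists. For every $m\le M$ and every column of $X^{(m)}$, run it twice, with that column as $y$ and the others as the dictionary. Stop any run that exceeds its polynomial time bound. For each output, collect the vertices of $G$ that occur in the endpoints of its support. Accept if some such collection is a clique of $G$ with at least $3\log N$ vertices.

All matrices have size $N^{O(t)}$ and integer entries of $O(\log N)$ bits. The total time is thus $N^{O(t)}=N^{o(\log N)}$.

In the planted case, one of these inputs satisfies the promise with probability $1-o(1)$. Its solution yields all vertices occurring in $\mathcal C$. They lie in $Q$, and by (a) they number at least $\tau(h+2)\ge3\log N$. So we accept with probability at least $8/9-o(1)$. Without planting, $G$ has a clique of that size with probability $o(1)$. This contradicts the hypothesis.

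For the last sentence of the theorem, note that (2) is an open condition on $w$. Each of our promise instances is therefore a rational column rescaling of a rational $K$-good matrix, and an invariant estimator with the stated guarantee would solve it. ∎

**Further Consequences:** The clustering instance is $\bar X$, with $\eta$ small enough for every choice of the removed core column. By Lemma 3, a relation involving a non-core column involves more than $K$ columns.

For the testing claim, use $X^{(M)}$. With planting, it has $k+1$ dependent columns. Without planting, (b) follows from (a), so Lemmas 1 and 3 hold with $Q=\mathcal C=\emptyset$, and the matrix is $K$-good.

## C PROOF OF THEOREM 2

Feasibility of (4) is invariant, so we may assume that $X=\Phi+L$. Put $\Lambda=2k+1$, and start from $w=\mathbf 1$. While some $v\in\ker X$ and some $j$ satisfy

$$w_jv_j=\max_iw_i|v_i|=1\quad\text{and}\quad\|v\|_w<\Lambda,$$

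halve $w_j$. If this process stops, then (4) holds.

Let $B$ be the set of indices halved so far, and suppose that $1\le m=|B|\le K$. For $j\in B$, let $v^{(j)}$ be the vector used at its latest halving. Weights only decrease, so for the current $w$,

$$w_jv^{(j)}_j=\tfrac12,\qquad \max_i w_i|v^{(j)}_i|\le1,\qquad \|v^{(j)}_{B^c}\|_1\le\|v^{(j)}\|_w\le\Lambda .$$

By (5), $|v_i|\le4\|v_{B^c}\|_1/\sqrt K$ on $\ker\Phi$. The Hahn–Banach theorem therefore gives vectors $\eta_i$ such that

$$|v_i-\eta_i^\top\Phi v|\le4\|v_{B^c}\|_1/\sqrt K\quad\text{for all }v\in\mathbb R^n.$$

Define $Z_{ij}=w_i\,\eta_i^\top\Phi v^{(j)}$ for $i,j\in B$. Since $\Phi v^{(j)}=-Lv^{(j)}$, the matrix $Z$ has rank at most $r$. Each entry differs from $w_iv_i^{(j)}$ by at most $\epsilon=4\Lambda/\sqrt K\le1/(8\sqrt{r+1})$. Consequently,

$$\frac{m^2}{16}\le(\operatorname{tr}Z)^2\le r\|Z\|_F^2\le r(2m\Lambda+2m^2\epsilon^2)\le2rm\Lambda+\frac{m^2}{32}.$$

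Thus $m\le64r\Lambda<K$. As $B$ grows by at most one element per step, this bound holds throughout the process.

Every $K$ columns of $X$ are independent, so there is a finite $D$ with $\|v_B\|_\infty\le D\|v_{B^c}\|_1$ for all $v\in\ker X$ and $|B|\le K$. Applying this to $v^{(j)}$ gives $w_j\ge1/(2D\Lambda)$. The process therefore stops. ∎

## D PROOF OF THEOREM 3

Condition on $(S,L)$. Write $s_j=|S_{jj}|$, let $\phi_j$ be the columns of $\Phi$, and let $P$ project orthogonally onto $\operatorname{range}(L)^\perp$. The assumption on $d$ makes $K$ at least a large multiple of $k+r+\min\{k,r\}^2$, and makes $r/d$ small. With probability $1-O(1/n)$, both $\Phi$ and $P\Phi$ are $K$-isometric.

**Whitening:** We claim that after Step 1, and up to a positive scalar, the dictionary is $X=E(\Phi S+L)$ with

$$\|Pu\|_2\le\|Eu\|_2\le C_1\|u\|_2\quad\text{for all }u, \tag{6}$$

where $C_1$ is an absolute constant. The scalar is immaterial, since it only rescales all weights equally. In part 2, (6) holds with $E=I$.

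Let $y_j$ be the columns of $Y=\Phi+LS^{-1}$. Almost surely every $d$ of them are independent, so Step 1 succeeds. It gives $E^\top E=\Sigma^{-1}$, where $\Sigma=\sum_i\gamma_iy_iy_i^\top$, $\gamma_i=\Gamma_{ii}s_i^2$, and $\gamma_jy_j^\top\Sigma^{-1}y_j\le2d/n$. Normalize so that $\max_i\gamma_i=1$.

Put $c_{ij}=\phi_i^\top P\phi_j$. For any fixed $\epsilon>0$, if $n/d$ is a large enough constant or more, the following hold with probability $1-O(1/n)$:

- $\|\Phi\|^2=O(n/d)$.
- $\sum_{i\ne j}c_{ij}^4=O(n/d^2)$ for every $j$. To see this, condition on $\phi_j$ and use Gaussian concentration of the ℓ₄ norm.
- For every unit vector $u$, at most $2\epsilon n$ indices satisfy $|u^\top y_i|\le\epsilon/\sqrt d$. Each index does so with probability at most $\epsilon$. The $y_i$ are independent and slabs have VC dimension $O(d)$, so the uniform deviation of this count is $O(\sqrt{nd})$.

Take $j$ with $\gamma_j=1$, and set $p=P\phi_j$. By Cauchy–Schwarz,

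$$\frac{2d}n\ge y_j^\top\Sigma^{-1}y_j\ge\frac{(p^\top y_j)^2}{p^\top\Sigma p}=\frac{c_{jj}^2}{\sum_i\gamma_ic_{ij}^2}.$$

Since $2d/n\le1/2$ and $c_{jj}\ge1/4$,

$$\frac1{16}\le\frac{4d}n\sum_{i\ne j}\gamma_ic_{ij}^2=O(\|\gamma\|_2/\sqrt n).$$

So $\|\gamma\|_2^2\ge4\epsilon n$ for an absolute constant $\epsilon$, which is the value we use above. At least $3\epsilon n$ indices then have $\gamma_i\ge\sqrt\epsilon$, and the third property gives $\Sigma\succeq\epsilon^{7/2}(n/d)I$.

Conversely, $\|P\Sigma P\|\le\|\Phi\|^2=O(n/d)$, and Cauchy–Schwarz gives $u^\top\Sigma^{-1}u\ge\|Pu\|_2^2/\|P\Sigma P\|$. These two bounds prove (6), simultaneously for all $W$.

**The Weights:** By (6), $\|Xv\|_2\ge\|P\Phi Sv\|_2$. Hence initially $w_j\ge s_j$ for all $j$. As long as this holds, (5) gives

$$\|Sv\|_2\le4R_w(v). \tag{7}$$

If Step 3 halves $w_j$ because of a vector $v$ with $v_j=1$, then $s_j\le4R_w(v)<w_j/2$. So $w_j\ge s_j$ persists. The initial ratio $w_j/s_j$ is $O(1+\|LS^{-1}\|)$, which bounds the number of halvings. At termination,

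$$w_j|v_j|\le8R_w(v)\quad\text{for all }j\text{ and }v. \tag{8}$$

We claim that at most $2r$ indices have $w_j>48C_1s_j$. Suppose that a set $J$ of $2r+1$ indices does. The vectors $(w_jv_j)_{j\in J}$, with $v$ supported on $J$ and $Lv=0$, form a subspace of dimension more than $|J|/2$. Its projector has a diagonal entry at least $1/2$, so it contains a unit vector with an entry at least $1/\sqrt2$. For the corresponding $v$,

$$\|Xv\|_2\le\tfrac32C_1\|Sv\|_2\le\tfrac1{32},\qquad \frac{\|v\|_w}{\sqrt K}\le\sqrt{\frac{2r+1}K}\le\tfrac1{32}.$$

Then $8R_w(v)\le1/2$, which contradicts (8).

Use (8) on the exceptional indices and (7) on the others. With $\Theta=192C_1\sqrt k+16\min\{k,r\}\le\sqrt K/8$, every $|T|\le k$ satisfies

$$\|v_T\|_w\le\Theta R_w(v)\le\Theta\|Xv\|_2+\tfrac18\|v\|_w. \tag{9}$$

This implies (2) at sparsity $k$, and proves part 1.

**Noise:** With probability $1-O(1/n)$, we have $\|\Phi^\top P\xi\|_\infty\le\lambda/2$ and $\|(I-P)\xi\|_2\le\nu$, where $\nu=O(\sigma\sqrt{r+\log n})$. Since $w_j\ge s_j$, it follows that $\xi^\top Xv\le\nu\|Xv\|_2+\frac\lambda2\|v\|_w$.

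Let $T$ be the support of $z$, and put $b=\nu+2\lambda\Theta$. Optimality of $\hat z$ and (9) give

$$\tfrac12\|Xv\|_2^2\le\xi^\top Xv+\lambda\big(2\|v_T\|_w-\|v\|_w\big)\le b\|Xv\|_2-\tfrac\lambda4\|v\|_w .$$

Thus $\|Xv\|_2\le2b$ and $\lambda\|v\|_w\le8b^2$. Since $b=O(\lambda\sqrt K)$, we get $R_w(v)=O(b)$. Now (7) gives $\|Sv\|_2=O(b)$, and (5) gives $\|\Phi Sv\|_2=O(b)$. Hence $\|Lv\|_2=O(b)$ as well. Finally, $b^2=O(\sigma^2[r+(k+\min\{k,r\}^2)\log n])$, which proves part 2. ∎
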